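# Backward Stable Finite Termination of an Adjoint GMRES Method, with Application to Hamiltonian Solvers in Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model Predictive Control (MPC) calls for linear solvers whose iteration count is known in advance. If a preconditioner $H$ differs from the system matrix $D$ by rank $r$, as the Hamiltonian preconditioner for interior-point MPC does, then GMRES terminates within $r+1$ steps in exact arithmetic. In this paper, we give a variant of GMRES for which the same count holds in floating-point arithmetic. It uses one solve with $H^\mathsf T$ per step and a basis for the range of $D-H$. If its basic operations have normwise accuracy $\varepsilon$ and both matrices are numerically nonsingular, the backward error after $r+1$ steps is at most $7\sqrt{r+1}\,\varepsilon$, relative to $\max(\|D\|,\|H\|)$. No condition number enters this bound. Under worst-case errors of size $\varepsilon$, both ingredients are needed. Without transposes, no deterministic black-box algorithm reaches backward error $O(\varepsilon)$ with a bounded number of solves in large dimension, even for $r=1$. Without the basis, the method loses a power of the condition number of $H$, which we determine. In particular, Householder GMRES on a numerically nonsingular matrix of the form identity plus rank $r$ is backward stable after $2r+1$ steps, and $2r$ steps do not suffice in the worst case.

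*Key words:* Predictive control, Iterative methods, Rounding errors, Low-rank updates, Real-time systems.

## 1 Introduction

An MPC controller has to finish an optimization within each sampling period. When an interior-point method is used, most of that time goes into the Newton system, which is traditionally solved by a Riccati recursion (Rao et al., 1998). A Krylov method can take its place in a real-time setting only if its iteration count can be certified.

Poupard et al. (2020) obtained such a certificate by writing the Newton system in Hamiltonian form. Their preconditioner differs from the system matrix by rank $n_x$, the number of states. The minimal polynomial argument for GMRES (Saad and Schultz, 1986; Campbell et al., 1996) then gives termination within $n_x+1$ steps in exact arithmetic. They observed the same count in experiments and left ill-conditioning as an open problem. The difficulty is that applying their preconditioner amounts to single shooting, which can amplify errors exponentially in the horizon.

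The same situation arises in bordered systems, capacitance matrix methods and low-rank updates. One has a backward stable solver for an ill-conditioned matrix $H$ and wants to solve a system with $D=H+(\text{rank } r)$. In exact arithmetic, GMRES and the Sherman–Morrison–Woodbury formula both need $r+1$ solves. In floating-point arithmetic, the error bounds for both deteriorate with the conditioning of $H$.

Here we show that the count $r+1$ can be retained, with a backward error for the *original* system that involves no condition number. The solver for $H$ is treated as a black box. We require that $H$ and $D$ are numerically nonsingular, that solves with $H^\mathsf T$ are available, and that the range of $D-H$ is known. We also show that the last two requirements cannot be dropped under worst-case errors. Earlier results are compared with ours in Section 4.1.

In Section 2 we recall the Newton system and its preconditioner. In Section 3 we present the method and its rounding errors. In Section 4 we prove finite termination and apply it to MPC. In Section 5 we prove a lower bound for deterministic transpose-free algorithms. Finally, in Section 6 we treat the case of an unknown range, which includes ordinary GMRES.

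## 2 MPC formulation

### 2.1 Newton system

Consider linear-quadratic MPC with dynamics $x_{i+1}=Ax_i+Bu_i$, horizon $N$, and separate polyhedral constraints on states and inputs. After eliminating the inputs, the slacks and the inequality multipliers, the Newton system reads (Poupard et al., 2020)

$$\Delta x_{i+1}+G_i\Delta\lambda_{i+1}-A\Delta x_i=b^\lambda_i,\tag{1a}$$

$$A^\mathsf T\Delta\lambda_{i+1}+Q_i\Delta x_i-\Delta\lambda_i=b^x_i,\tag{1b}$$

$$P_N\Delta x_N-\Delta\lambda_N=b^x_N,\tag{1c}$$

for $i=0,\dots,N-1$, with $\Delta x_0=0$. The matrices $Q_i$, $P_N$ and $G_i=BR_i^{-1}B^\mathsf T$ contain the barrier weights. We write (1) as $Dz=b$, a system of order $(2N+1)n_x$.

### 2.2 Hamiltonian preconditioner

Assume that $A$ is nonsingular. The preconditioner $H$ is obtained by deleting the term $-\Delta\lambda_0$ from (1b) with $i=0$ and adding $\Delta\lambda_0$ to the left-hand side of (1c). Hence $D-H$ has rank $n_x$ and norm $\sqrt2$. Its range is spanned by $n_x$ known orthogonal vectors, each with two nonzero entries.

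In the order $\Delta\lambda_1,\Delta x_1,\dots,\Delta\lambda_N,\Delta x_N,\Delta\lambda_0$, the matrix $H$ is block lower triangular with diagonal blocks $A^\mathsf T$ and $I$. A solve with $H$ is a forward sweep over the horizon, and a solve with $H^\mathsf T$ is a backward sweep. Given a QR factorization of $A$, each costs $O(Nn_x^2)$ operations.

## 3 Adjoint GMRES method

### 3.1 Formulation

We now let $D$ and $H$ be any nonsingular real $n\times n$ matrices, and let $b\neq0$. We assume that

$$D-H=UX^\mathsf T,$$

where $U$ is known and has $r<n$ nonzero orthogonal columns. The matrix $X$ need not be known. All norms are Euclidean or spectral, $\sigma_j$ is the $j$th largest singular value, and $\operatorname{cond}(H)=\|H\|\|H^{-1}\|$. Put

$$\nu=\max(\|D\|,\|H\|),\qquad \kappa_D=\nu\|D^{-1}\|,\qquad\kappa_H=\nu\|H^{-1}\|,$$

and

$$\langle z\rangle=\|b\|+\nu\|z\|,\qquad \eta(z)=\frac{\|b-Dz\|}{\langle z\rangle}.$$

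The backward error $\eta(z)$ is the smallest $\eta$ for which $(D+\Delta D)z=b+\Delta b$ with $\|\Delta D\|\le\eta\nu$ and $\|\Delta b\|\le\eta\|b\|$ (Higham, 2002, Thm. 7.1).

Right-preconditioned GMRES builds its solution from the vectors $H^{-1}w_j$, where the $w_j$ are orthonormal. If $H$ is ill-conditioned, these vectors can be nearly parallel. Orthogonalizing them afterwards does not help, because the cancellation magnifies the residuals of the solves.

We instead choose each right-hand side so that its solution is already orthogonal to the previous solutions $v_i$. If $H^\mathsf Ty_i=v_i$, then $v_i^\mathsf TH^{-1}g=y_i^\mathsf Tg$, so it suffices to take $g$ orthogonal to the $y_i$. We also confine the $w_j$ to a subspace of dimension $m=r+1$ that contains $b$ and the columns of $U$. In exact arithmetic the Krylov space lies in this subspace anyway.

In Algorithm 1, $\Pi$ is the orthogonal projector onto that subspace. We write $W_j=[w_1,\dots,w_j]$ and $V_j=[v_1,\dots,v_j]$, with the convention $W_{m+1}=W_m$.

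---

**Algorithm 1** Adjoint GMRES, $k\le m$ steps

1. Compute a Householder QR factorization of $[b,U]$. This defines $\Pi$ and $b=\beta w_1$.
2. **for** $j=1$ to $k$ **do**
   - (a) Find a unit vector $t_j\in\mathbb R^j$ with $y_i^\mathsf TW_jt_j=0$ for all $i<j$.
   - (b) Solve $Hs=W_jt_j$ and set $v_j=s/\|s\|$.
   - (c) Extend the orthonormal basis $W_j$ within $\operatorname{range}\Pi$ so that $\Pi Dv_j=W_{j+1}\ell_j$.
   - (d) If $j<k$, solve $H^\mathsf Ty_j=v_j$.
3. Let $L_k$ be the upper Hessenberg matrix with columns $\ell_j$. Minimize $\|\beta e_1-L_kc\|$ and **return** $z_k=V_kc$.

---

Step (a) imposes $j-1$ homogeneous conditions on $j$ unknowns, so it always has a solution. We take the last column of the orthogonal factor in a Givens QR factorization of $W_j^\mathsf T[y_1,\dots,y_{j-1}]$. This matrix gains one row and one column per step, so its factorization can be updated in $O(j^2)$ operations.

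Step (c) applies the reflectors of step 1, keeps the first $m$ coordinates, and proceeds in $\mathbb R^m$ as in Householder GMRES (Walker, 1988). A reflector supplies $w_{j+1}$ even if the Krylov space has stopped growing. Note that $L_k$ is $(k+1)\times k$ for $k<m$, whereas $L_m$ is square.

A Hessenberg–triangular reduction of a pencil with two orthonormal bases appears in Sorensen (1998). Right-hand sides whose solutions need no orthogonalization correspond to the optimal continuation vectors of Berljafa and Güttel (2017) for rational Arnoldi. Here they are obtained from adjoint solves.

### 3.2 Rounding errors

Let $\mathbf u$ be the unit roundoff, and exclude overflow and underflow. We assume that a computed product $Dv$ has error at most $\varepsilon_0\nu\|v\|$. We also assume that a computed solution of $Hs=g$ satisfies

$$\|Hs-g\|\le\varepsilon_0\nu\|s\|,\tag{2}$$

and likewise for $H^\mathsf T$. The errors may differ from one call to the next.

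For the remaining operations we use the standard results in Higham (2002, Chs. 8, 19 and 20):

- Applying $l$ computed reflectors of order $n$ to a vector $a$ gives the exact image of $a+\Delta a$ under an exactly orthogonal matrix, with $\|\Delta a\|=O(ln\mathbf u)\|a\|$. The same holds for $l$ rotations, with $O(l\mathbf u)$.
- Consequently QR factorization is columnwise backward stable. So is the least squares solution computed from it, provided that no pivot is exactly zero.

Let $\Pi$ and $W_j$ denote the *exact* projector and orthonormal matrices defined by the computed reflectors. All other symbols denote computed quantities. Then, with $\varepsilon=O(\varepsilon_0+n(r+k)^{3/2}\mathbf u)$,

$$\|b-\beta w_1\|\le\varepsilon\|b\|,\qquad\|(I-\Pi)(D-H)\|\le\varepsilon\nu,\tag{R1}$$

$$\big|\|t_j\|-1\big|\le\varepsilon,\qquad\big|\|v_j\|-1\big|\le\varepsilon,\qquad|y_i^\mathsf TW_jt_j|\le\varepsilon\|y_i\|\quad(i<j),\tag{R2}$$

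$$\|Hv_j-\rho_jW_jt_j\|\le\varepsilon\nu,\qquad\|H^\mathsf Ty_j-v_j\|\le\varepsilon\nu\|y_j\|,\tag{R3}$$

$$\|\Pi Dv_j-W_{j+1}\ell_j\|\le\varepsilon\nu.\tag{R4}$$

Indeed, (R1) and the last part of (R2) express columnwise backward stability of the two QR factorizations. In (R3), $\rho_j$ is the reciprocal of the computed norm of $s$. The first inequality follows from (2), since $\|g\|\le2\nu\|s\|$ makes the error in forming $g$ small relative to $\nu\|s\|$. Relation (R4) combines the errors of the product and the reflectors.

Unless step 3 meets a zero pivot, $c$ is the exact minimizer of a perturbed problem of full column rank:

$$\mu=\min_c\|\beta e_1+\Delta f-(L_k+\Delta L)c\|,\quad\|\Delta f\|\le\varepsilon\|b\|,\quad\|\Delta L\|\le\varepsilon\nu,\quad\|z_k-V_kc\|\le\varepsilon\|c\|.\tag{R5}$$

A zero pivot cannot occur if $\sigma_{\min}(L_k)>\varepsilon\nu$. From now on we use only (R1)–(R5), and we write $\delta=\sqrt k\,\varepsilon$.

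## 4 Finite termination

### 4.1 Earlier results

The closest earlier results fall into four groups.

1. Drkošová et al. (1995) and Paige et al. (2006) prove that unpreconditioned GMRES is backward stable at some step $k\le n$. With a preconditioner, the bounds involve its conditioning or that of the computed solution basis (Arioli and Duff, 2009; Carson and Daužickaitė, 2024; Buttari et al., 2024). These results do not bound $k$ in terms of $r$.
2. Kelley et al. (2004) and Carr et al. (2022) study the identity plus a low-rank matrix plus a small perturbation. Their constants depend on the minimal polynomial or on pseudospectra. The singular value bounds of Moret (1997) and Blechta (2021) involve powers of the norm of the inverse.
3. Yip (1986) shows that the Woodbury formula can be applied stably when both matrices are well conditioned. Hashemi and Nakatsukasa (2025) exhibit its instability for $r=1$ and study iterative refinement as a remedy.
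4. Govaerts (1991) and Govaerts and Pryce (1993) use solves with $H$ and $H^\mathsf T$ to obtain a stable solver for a border of width one. For $r=1$, our main conclusion is of the same kind as theirs. They treat wider borders by recursion, which passes through the intermediate bordered matrices and compounds the stability constant once per column.

We know of no earlier black-box method with $O(r)$ solves whose backward error bound is polynomial in $r$ and free of condition numbers.

### 4.2 Convergence proof

The orthogonality of the $v_j$ is computed with an error proportional to $\varepsilon\kappa_H$. This is harmless, because $V_k$ only has to be well conditioned.

**Lemma 4.1** *If $k\varepsilon\kappa_H\le1/20$, then all singular values of $V_k$ lie in $[0.89,\,1.1]$.*

**Proof.** Since $\kappa_H\ge1$, we have $\varepsilon\le1/20$. By (R2) and (R3),

$$|\rho_j|\le\frac{1+2\varepsilon}{1-\varepsilon}\,\nu\le1.16\,\nu,\qquad\nu\|y_i\|\le\frac{1+\varepsilon}{1-\varepsilon\kappa_H}\,\kappa_H\le1.11\,\kappa_H .$$

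For $i<j$ we have the identity

$$v_i^\mathsf Tv_j=\rho_j\,y_i^\mathsf TW_jt_j+y_i^\mathsf T(Hv_j-\rho_jW_jt_j)-(H^\mathsf Ty_i-v_i)^\mathsf Tv_j .$$

Hence

$$|v_i^\mathsf Tv_j|\le(1.16+1+1.05)\,\varepsilon\nu\|y_i\|\le4\varepsilon\kappa_H .$$

Also $|v_j^\mathsf Tv_j-1|\le4\varepsilon\kappa_H$. Therefore $\|V_k^\mathsf TV_k-I\|\le4k\varepsilon\kappa_H\le1/5$. □

The next lemma shows that the computed iterate is, up to rounding level, as good as the exact GMRES iterate for a nearby matrix and a nearby preconditioner. We write $\mathcal K_k(M,b)=\operatorname{span}\{b,Mb,\dots,M^{k-1}b\}$.

**Lemma 4.2** *Let $k\varepsilon\kappa_H\le1/20$ and $\tilde b=\beta w_1$. There are $\tilde D$ and a nonsingular $\tilde H$ with $\|\tilde D-D\|\le4\delta\nu$ and $\|\tilde H-H\|\le2\delta\nu$ such that*

$$\tilde H^{-1}\mathcal K_k(\tilde D\tilde H^{-1},\tilde b)\subseteq\operatorname{range}V_k .$$

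*If step 3 meets no zero pivot, then for every $z\in\operatorname{range}V_k$*

$$\|b-Dz_k\|\le\mu+7\delta\langle z_k\rangle\le\|\tilde b-\tilde Dz\|+2\delta\langle z\rangle+7\delta\langle z_k\rangle.\tag{3}$$

*No zero pivot occurs if $\delta\kappa_D\le1/5$.*

**Proof.** Let $\Gamma_k$ be the upper triangular matrix with columns $\rho_jt_j$, padded with zeros. We have

$$Dv_j-W_{j+1}\ell_j=(\Pi Dv_j-W_{j+1}\ell_j)+(I-\Pi)(D-H)v_j+(I-\Pi)(Hv_j-\rho_jW_jt_j),$$

because $(I-\Pi)W_j=0$. Thus (R1)–(R4) give

$$\|HV_k-W_k\Gamma_k\|\le\delta\nu,\qquad\|DV_k-W_{k+1}L_k\|\le3.1\,\delta\nu.\tag{4}$$

Multiply these two residual matrices on the right by the pseudoinverse of $V_k$, and subtract the results from $H$ and $D$. By Lemma 4.1, this gives matrices within the stated distances that satisfy

$$\tilde HV_k=W_k\Gamma_k,\qquad\tilde DV_k=W_{k+1}L_k .$$

Since $2\delta\kappa_H<1$, the matrix $\tilde H$ is nonsingular, and hence so is $\Gamma_k$. Then $\tilde D\tilde H^{-1}W_k=W_{k+1}L_k\Gamma_k^{-1}$ with $L_k\Gamma_k^{-1}$ upper Hessenberg. The Krylov space therefore lies in $\operatorname{range}W_k$, which proves the inclusion.

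Next,

$$b-Dz_k=(b-\tilde b)+W_{k+1}(\beta e_1-L_kc)-(DV_k-W_{k+1}L_k)c-D(z_k-V_kc).$$

By (R1), (R5) and (4), the norm of this vector is at most $\mu+2\varepsilon\|b\|+5.1\,\delta\nu\|c\|$. Lemma 4.1 and (R5) give $\|c\|\le1.2\|z_k\|$, and the first inequality in (3) follows. For $z=V_kc'$ we have

$$\mu\le\|\beta e_1-L_kc'\|+\varepsilon(\|b\|+\nu\|c'\|)\le\|\tilde b-\tilde Dz\|+2\delta\langle z\rangle,$$

which is the second. Finally, (4) gives

$$\sigma_{\min}(L_k)\ge0.89\,\sigma_{\min}(D)-3.1\,\delta\nu,\tag{5}$$

and this exceeds $\varepsilon\nu$ when $\delta\kappa_D\le1/5$. □

At step $k=m$ the perturbed matrix in (R5) is square and nonsingular, so $\mu=0$. The first inequality in (3) now yields our main result.

**Theorem 4.3** *Let $D-H=UX^\mathsf T$ as in Section 3.1, and assume that*

$$(r+1)\,\varepsilon\kappa_H\le\tfrac1{20},\qquad\sqrt{r+1}\,\varepsilon\kappa_D\le\tfrac15 .$$

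*Then $r+1$ steps of Algorithm 1, subject to the rounding errors (R1)–(R5), return a vector with*

$$\eta(z_{r+1})\le7\sqrt{r+1}\,\varepsilon .$$

*The cost is $r+1$ solves with $H$, $r$ solves with $H^\mathsf T$, $r+1$ products with $D$, and $O(n(r+1)^2)$ further operations. The assumption on $\kappa_D$ serves only to exclude an exactly zero pivot.*

**Remark 4.4** *The assumption on $\kappa_H$ cannot be relaxed beyond a factor of order $r+1$ for black-box solvers. If $\sigma_{\min}(H)<\varepsilon_0\nu$, then a large multiple of one fixed singular vector satisfies (2) for any given $g$. The solves then need not reveal anything about their right-hand sides.*

**Remark 4.5** *The proof of Theorem 4.3 does not use the Hessenberg form of $L_m$. One may therefore take $w_1,\dots,w_r$ from $U$ and $w_m$ from $b$, set $L_m=W_m^\mathsf TDV_m$, and replace $\beta e_1$ by $W_m^\mathsf Tb$. The first $2r$ solves are then independent of $b$. This gives a backward stable substitute for the Woodbury formula at one solve per right-hand side, which suits predictor-corrector methods.*

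### 4.3 Application to the Newton system

The sweeps of Section 2.2 satisfy (2), with $\varepsilon_0/\mathbf u$ polynomial in $n_x$. To see this, note that each block equation is solved with a residual of order $\mathbf u\nu$ times the norm of the unknowns it contains. Each unknown occurs in a bounded number of block equations.

For long horizons, $\kappa_H$ may be too large for Theorem 4.3. We can then split the horizon into $s\le N$ segments, as in multiple shooting. For $s-1$ values of $i\in\{1,\dots,N-1\}$, we delete the terms in $\Delta x_i$ and $\Delta\lambda_i$ from the rows (1a) and (1b) of $H$. Each cut adds $2n_x$ coordinate vectors to $U$, and $\|H^{-1}\|$ becomes the largest norm of the inverse over a single segment.

The new matrix is a block diagonal part of the old one, so its norm does not increase. Since $\|D\|\ge1$, we have $\nu\le(1+\sqrt2)\|D\|$ for every $s$.

**Corollary 4.6** *Let $A$ be nonsingular, let $H$ be the Hamiltonian preconditioner with $s\ge1$ segments, and put $m=(2s-1)n_x+1$. If $m\varepsilon\kappa_H\le1/20$ and $\sqrt m\,\varepsilon\kappa_D\le1/5$, then $m$ steps of Algorithm 1 solve the Newton system (1) with*

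$$\|b-Dz_m\|\le17\sqrt m\,\varepsilon\,\big(\|b\|+\|D\|\|z_m\|\big).$$

*The ratio $\varepsilon/\mathbf u$ is polynomial in $N$ and $n_x$, and it does not depend on the plant or on the barrier weights. For $s=1$ the method takes $n_x+1$ steps and $O(Nn_x^3)$ operations.*

## 5 The case of no adjoint solves

One might hope to replace the adjoint solves by restarts, reorthogonalization or a fixed number of refinement steps. The following result rules this out for every deterministic black-box algorithm. Its proof uses the resisting oracle technique of Nemirovsky and Yudin (1983). Lower bounds for transpose-free algorithms that use only products are given by Dereziński et al. (2026). Here the algorithm can also solve.

**Theorem 5.1** *Let $b,p,q\in\mathbb R^n$ be unit vectors with $p^\mathsf Tb=0$. Let $k\ge1$, $\kappa\ge2$ and $0<\varepsilon\kappa\le1$. Consider a deterministic algorithm for $(H+pq^\mathsf T)z=b$ that knows $b,p,q$, computes exactly, and learns about $H$ through at most $n-5$ requests of two kinds:*

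- *exact products with $H$;*
- *at most $k$ solves, in which $g$ is answered by some $s$ with $\|Hs-g\|\le\varepsilon\|H\|\|s\|$.*

*Then there are admissible answers and a matrix $H$ with $\|H\|=1$, $\operatorname{cond}(H)\le\kappa$ and $\operatorname{cond}(H+pq^\mathsf T)\le36$ for which the output satisfies*

$$\eta(z)\ge\frac1{64}\left(\frac{\varepsilon\kappa}{5\sqrt k}\right)^{k}.$$

**Proof.** Put $\alpha=\kappa/2\ge1$, and define $\phi\in(0,\pi/2)$ by $\tan\phi=\varepsilon\alpha/(2\sqrt k)$. Then $\sin\phi\le1/4$ and $\sin\phi\ge\varepsilon\kappa/(5\sqrt k)$.

*The answers.* We maintain orthonormal vectors $g_0,\dots,g_l$, scalars $a_0,\dots,a_l$, and vectors $s_0,\dots,s_l$ such that

$$s_i^\mathsf Ts_i=1+a_i^2,\qquad s_i^\mathsf Ts_j=a_ia_j\quad(i\ne j).\tag{6}$$

The final matrix will satisfy $Hs_i=g_i$. Call a unit vector *fresh* if it is orthogonal to $b$, $p$, the $g_i$ chosen so far, and the current right-hand side if there is one. The bound on the number of requests ensures that a fresh vector always exists. We start with

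$$g_0=(p+f)/\sqrt2,\qquad a_0=\alpha,\qquad s_0=\sqrt{1+\alpha^2}\,q,$$

where $f$ is fresh.

Suppose a product $Hs$ is requested. If $s$ is not in the span of the $s_i$, let $s_{l+1}$ be its normalized component orthogonal to that span, let $g_{l+1}$ be fresh, and let $a_{l+1}=0$. The answer is then determined by linearity.

Suppose a solve is requested for $g=\sum_i\gamma_ig_i+\gamma\hat g$, where $\gamma\ge0$ and $\hat g$ is a unit vector orthogonal to the $g_i$. If $\gamma=0$, we answer $\sum_i\gamma_is_i$. Otherwise we take a fresh $f$ and set

$$g_{l+1}=\hat g\cos\phi+f\sin\phi,\qquad a_{l+1}=\pm\frac{\alpha}{2\sqrt k},$$

with the sign of $\sum_i\gamma_ia_i$ (either sign if this sum is zero). We choose any $s_{l+1}$ satisfying (6), which is possible because the prescribed Gram matrix is positive definite. We answer

$$s=\sum_{i\le l}\gamma_is_i+\gamma\cos\phi\;s_{l+1}.$$

Then $\|Hs-g\|=\gamma\sin\phi$, while (6) gives $\|s\|\ge\gamma\cos\phi\cdot\alpha/(2\sqrt k)$. The answer is therefore admissible, provided that $\|H\|=1$.

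*The matrix.* Treat the output $z$ as one more product request. Define $H^{-1}g_i=s_i$, and extend $H^{-1}$ by an isometry between the orthogonal complements of the two spans. With $\psi=\sum_ia_ig_i$, relation (6) becomes

$$H^{-\mathsf T}H^{-1}=I+\psi\psi^\mathsf T,\qquad\|\psi\|^2\le\tfrac54\alpha^2.\tag{7}$$

Hence $\|H\|=1$ and $\operatorname{cond}(H)\le\kappa$.

*The condition number of $D=H+pq^\mathsf T$.* We have $g_0^\mathsf Tp=1/\sqrt2$, $\sum_{i\ge1}(g_i^\mathsf Tp)^2\le1/2$ and $\sum_{i\ge1}a_i^2\le\alpha^2/4$. By Cauchy–Schwarz, $\psi^\mathsf Tp\ge\alpha/\sqrt8$. For any vector $x$, put $\xi=q^\mathsf Tx$ and $w=Hx=Dx-\xi p$. By (7),

$$\sqrt{1+\alpha^2}\,\xi=s_0^\mathsf Tx=(g_0+\alpha\psi)^\mathsf Tw.\tag{8}$$

Substituting $w=Dx-\xi p$ gives

$$|\xi|\le\frac{1+\alpha\|\psi\|}{\alpha^2/\sqrt8}\,\|Dx\|\le6\|Dx\|.$$

Thus $\|w\|\le7\|Dx\|$, and (8) then gives $|\psi^\mathsf Tw|\le16\|Dx\|$. By (7), $\|x\|\le18\|Dx\|$. So $\|D^{-1}\|\le18$, while $\|D\|\le2$.

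*The residual.* Let $\Pi_l$ project onto the orthogonal complement of $g_0,\dots,g_l$, and fix $w\in\operatorname{span}\{b,p\}$. Initially $\|\Pi_0w\|\ge\|w\|/\sqrt2$. A product leaves $\Pi_lw$ unchanged. For a solve,

$$|g_{l+1}^\mathsf T\Pi_lw|=\cos\phi\,|\hat g^\mathsf T\Pi_lw|\le\cos\phi\,\|\Pi_lw\|,$$

so $\|\Pi_{l+1}w\|\ge\sin\phi\,\|\Pi_lw\|$.

At the end, $Hz$ lies in the span of the $g_i$. Taking $w=b-(q^\mathsf Tz)p$, which has norm at least one, we obtain

$$\varrho:=\|b-Dz\|\ge\sin^k\phi\,/\sqrt2 .$$

Since $\nu\le2$ and $\|z\|\le18(1+\varrho)$, it follows that

$$\eta(z)\ge\frac{\varrho}{37+36\varrho}\ge\frac{\sin^k\phi}{64}. \qquad □$$

For example, fix $\varepsilon\kappa=1/80$ and let $\varepsilon\to0$. By Theorem 4.3, three solves give backward error $O(\varepsilon)$ when one of them is with $H^\mathsf T$. By Theorem 5.1, a deterministic transpose-free algorithm needs at least of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ solves in large dimension. With any fixed number of solves, its worst-case backward error does not even tend to zero.

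## 6 The case of an unknown range

If $U$ is not available, we run Algorithm 1 with $\Pi=I$ and $m=n$, so that step 1 factorizes $b$ alone. Lemmas 4.1 and 4.2 remain valid. For $H=I$ we may take $t_j=e_j$ and $y_j=v_j$, and the algorithm is then ordinary Householder GMRES.

### 6.1 Convergence

The following proof combines a determinant identity, in the manner of Moret (1997), with the singular value characterization of the smallest backward error in a Krylov space (Kasenally, 1995).

**Theorem 6.1** *Let $\operatorname{rank}(D-H)\le r$ and $2r+1\le k<n$, and put*

$$\omega=\big(3\operatorname{cond}(H)\big)^{r/(k-r)}.$$

*If $k\varepsilon\kappa_H\le1/20$ and $\omega\sqrt k\,\varepsilon\kappa_D\le1/50$, then Algorithm 1 with $\Pi=I$ satisfies*

$$\eta(z_k)\le20\,\omega\sqrt k\,\varepsilon .$$

**Proof.** Append a zero row to $\Gamma_k$. Delete the first row from the resulting matrix and from $L_k$, and call the results $S$ and $T$ respectively. Then $T$ is upper triangular and $S$ is strictly upper triangular, so

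$$\det T=\det(T-S).\tag{9}$$

By (4), $T-S$ is within $\tau=4.1\,\delta\nu$ of $[w_2,\dots,w_{k+1}]^\mathsf T(D-H)V_k$. Hence $\sigma_{r+1}(T-S)\le\tau$.

Since $\delta\nu\le\sigma_{\min}(H)/20$, Lemma 4.1 and (4) also give

$$\|S\|\le1.15\,\|H\|,\qquad\sigma_{k-1}(S)\ge\sigma_{\min}(\Gamma_k)\ge0.84\,\sigma_{\min}(H).$$

For $j\le r$ we have $j+r\le k-1$. Weyl's inequalities therefore yield

$$\sigma_j(T)\ge\sigma_{j+r}(S)-\tau\ge0.63\,\sigma_{\min}(H),\qquad\frac{\sigma_j(T-S)}{\sigma_j(T)}\le1+\frac{\|S\|}{\sigma_j(T)}\le3\operatorname{cond}(H).$$

Now (9) implies

$$\sigma_k(T)^{k-r}\le\prod_{j>r}\sigma_j(T)=\prod_{j\le r}\frac{\sigma_j(T-S)}{\sigma_j(T)}\;\prod_{j>r}\sigma_j(T-S)\le(\omega\tau)^{k-r}.$$

Choose a unit vector $c'$ with $\|Tc'\|\le\omega\tau$, and let $\theta$ be the first entry of $L_kc'$. By (5) and the assumption on $\kappa_D$, we have $\|L_kc'\|>\omega\tau$, so $\theta\ne0$. The vector $z=(\beta/\theta)V_kc'$ satisfies

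$$\|\tilde b-\tilde Dz\|=|\beta/\theta|\,\|Tc'\|\le5\omega\delta\langle z\rangle .$$

Lemma 4.2 then gives

$$\|b-Dz\|\le9\omega\delta\langle z\rangle,\qquad\|b-Dz_k\|\le7\omega\delta\big(\langle z\rangle+\langle z_k\rangle\big).$$

Consequently

$$\langle z\rangle-\langle z_k\rangle\le\nu\|z-z_k\|\le\omega\delta\kappa_D\big(16\langle z\rangle+7\langle z_k\rangle\big),$$

and so $\langle z\rangle\le1.7\langle z_k\rangle$. The bound on $\eta(z_k)$ follows. □

Suppose that $H=I$ and $\operatorname{rank}(D-I)\le r<n$. Then $1$ is an eigenvalue of $D$, so $\nu=\|D\|$ and $\kappa_H\le\kappa_D=\operatorname{cond}(D)$. Moreover $\omega\le3$.

**Corollary 6.2** *Let $\operatorname{rank}(D-I)\le r$ and $k=2r+1<n$. If $k\varepsilon\operatorname{cond}(D)\le1/150$, then Householder GMRES satisfies $\eta(z_k)\le60\sqrt k\,\varepsilon$.*

This applies with $r=n_x$ to the companion-like matrix of Poupard et al. (2020), provided that it meets the condition above and its products are normwise accurate. Storing its last block column ensures the latter. Unlike Corollary 4.6, the conclusion concerns the preconditioned system only.

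### 6.2 Sharpness

An exact run on a matrix $\tilde D$ with $\|\tilde D-D\|\le\varepsilon\nu$ satisfies (R1)–(R5) with $\Pi=I$. Such runs show that neither the count $2r+1$ nor the exponent in $\omega$ can be improved under these relations.

**Proposition 6.3** *Fix $k>r\ge1$. There is $c_0>0$ such that, for all small $\varepsilon$, there are diagonal positive definite matrices $D$ and $H$ of norm one with $\operatorname{rank}(D-H)\le r$, a vector $b$, and a matrix $\tilde D$ with $\|\tilde D-D\|\le\varepsilon$, having the following properties. We have $\varepsilon\kappa_D\to0$ and $\varepsilon\kappa_H\to0$ as $\varepsilon\to0$, and for every $z\in H^{-1}\mathcal K_k(\tilde DH^{-1},b)$:*

*(i) if $k\le2r$, then $H=I$ and $\eta(z)\ge c_0\,\varepsilon^{(k-r)/(r+1)}$;*

*(ii) if $k\ge2r+1$, then the assumptions of Theorem 6.1 hold and $\eta(z)\ge c_0\,\varepsilon^{1-r/k}\ge c_0\,\omega\varepsilon/3$.*

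**Proof.** Below, $C$ denotes constants that depend only on $k$. Let $\sigma\le1/2$ and $\rho\le1$. Consider the $r$ small nodes $j\sigma/r$, $1\le j\le r$, and the $k+1-r$ clustered nodes $1+i\rho/k$, $0\le i\le k-r$. For a polynomial $\pi$ of degree at most $k$ with $\pi(0)=1$, Lagrange interpolation at these nodes gives

$$1\le C\Big(\max_{\text{small}}|\pi|+\sigma^r\rho^{-(k-r)}\max_{\text{clustered}}|\pi|\Big).\tag{10}$$

Let $J=\operatorname{diag}(1,\dots,r)/r$, and let $\tilde D=D+\varepsilon\operatorname{diag}(0_r,0,1,\dots,k-r)/k$.

In case (i), take $\sigma=\varepsilon^{(k-r)/(r+1)}$, $H=I$ and $D=\operatorname{diag}(\sigma J,I_{k+1-r})$. Let $b$ have entries $\sigma$ in the first block and $1$ in the second. Then $\tilde DH^{-1}$ has the nodes as eigenvalues with $\rho=\varepsilon$, and $\sigma^r\rho^{-(k-r)}=1/\sigma$. The vector $e=b-\tilde Dz$ has the form $\pi(\tilde DH^{-1})b$, so (10) gives $\|e\|\ge\sigma/C$. Also $\|\tilde D^{-1}b\|\le C$.

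In case (ii), take $\sigma=K\varepsilon^{1-r/k}$ with a constant $K\ge1$, and let

$$H=\operatorname{diag}(I_r,\sigma I_{k+1-r}),\qquad D=\sigma\operatorname{diag}(J,I_{k+1-r}).$$

Let $b$ be the vector of ones. To make $\|D\|=1$, append a coordinate on which $D$, $\tilde D$ and $H$ equal one and $b$ vanishes. Now $\rho=\varepsilon/\sigma$ and $\sigma^r\rho^{-(k-r)}=K^k$. Since

$$\omega\varepsilon\kappa_D=3^{r/(k-r)}\,r\,K^{-k/(k-r)},$$

we can fix $K=K(k)$ so that the assumptions of Theorem 6.1 hold for small $\varepsilon$. Also $\omega\varepsilon\le3\varepsilon^{1-r/k}$. In this case (10) gives $\|e\|\ge1/C$, and $\|\tilde D^{-1}b\|\le C/\sigma$.

In both cases $\|\tilde D^{-1}\|\le r/\sigma$ and $z=\tilde D^{-1}(b-e)$, so $\langle z\rangle\le C\|e\|/\sigma$. Therefore $\eta(z)\ge\sigma/C-\varepsilon$. Since $\varepsilon/\sigma\to0$, the claims follow. □

In particular, at step $r+1$, where exact GMRES terminates, the error relations allow a backward error of order $\varepsilon^{1/(r+1)}$.

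## 7 Conclusion

In this paper, we have shown that finite termination with a rank-$r$ preconditioning error can be kept in floating-point arithmetic. With adjoint solves and a basis for the range of the error, $r+1$ steps give a backward stable solution whenever the matrix and the preconditioner are numerically nonsingular. Under the same assumptions, the Hamiltonian solver for MPC retains its count of $n_x+1$ steps, with an error bound for the Newton system itself. Under worst-case errors, no deterministic transpose-free algorithm has such a guarantee, and Algorithm 1 loses it when the basis is withheld.

Some limitations remain. The backward error is normwise, and the operation count for MPC is of the same order as that of the Riccati recursion. The plant matrix must be nonsingular. Long horizons or large barrier weights can force the use of several segments, which raises the iteration count. The lower bounds concern admissible errors for general matrices, and they do not assert that a particular rounding rule produces those errors. No numerical experiments are reported here.
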